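# Adaptive optimality of tapering among all tests, and rates of testing under limited independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spitzner (2008) showed that the weights $j^{-1/2}$ give the best adaptive rate among tests based on tapering, at the price of a factor $\log n$. His assumptions allow dependent errors. It is shown here that, in the worst case over such errors, the restriction to tapering can be dropped: there are pairwise independent standard normal errors under which no test at all has a better adaptive rate. The optimal adaptive rate is found for $k$-wise independent errors, for every $k\ge2$, fixed or growing. With $d=\lfloor k/2\rfloor$, the price of adaptation has order $d(\log n)^{1/d}$ until $k$ reaches $\log\log n$, and order $\log\log n$ thereafter. Exact constants are obtained for $k=2$ and for every $k\to\infty$. The sharp adaptive constant known for independent errors remains attainable if and only if $k\ge(1-o(1))\log\log n$.

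## 1. Introduction

This article concerns the model to which a functional linear hypothesis is reduced by Fourier decomposition,

$$Y_j=\theta_j+n^{-1/2}e_j,\qquad j=1,\dots,p_n. \tag{1.1}$$

The vectors have fixed dimension $\nu$, and the null hypothesis is $\theta=0$. Under the alternative, $\theta$ has unknown Sobolev smoothness $s$. Write $\tilde s=4s+1$. If $s$ were known, the smallest detectable norm would have order $n^{-2s/\tilde s}$ (Ingster, 1993). A test that detects norms of order $(\gamma_n/n^2)^{s/\tilde s}$ over a range of $s$ will be said to pay the *price* $\gamma_n$.

A test based on tapering rejects for large values of $n\sum_jw_j\|Y_j\|^2$. The main result of Spitzner (2008, Theorem 3.1 and Corollary 3.1.2) is that the least price among these tests is $\log n$, and that it is attained by

$$Q_n^{OPT}=n\sum_{j\le p_n}j^{-1/2}\|Y_j\|^2 .$$

Independence across $j$ is not assumed there. It is replaced by a condition that the variance of the statistic be close to the sum of the variances of its terms. Pairwise independent $N(0,I_\nu)$ errors satisfy that condition exactly.

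With fully independent normal errors, the least price among all tests is $\log\log n$ (Spokoiny, 1996). The adaptive Neyman test attains it (Fan, 1996; Fan, Zhang, and Zhang, 2001), and the exact constant is due to Ingster and Suslina (2003, ch. 7); see also Ji and Nussbaum (2017). Tapering has therefore been regarded as asymptotically inferior. The two prices, however, were obtained under different assumptions.

The purpose of this article is to find the least price among *all* tests at each degree of independence. Let $\mathcal G_k$ be the class of laws of $(e_1,\dots,e_{p_n})$ under which any $k$ or fewer of these vectors are independent $N(0,I_\nu)$. Set $d=\lfloor k/2\rfloor$ and

$$\Psi_d(t)=\int_0^t\Big\{x-\sqrt{(x^2-4d)_+}\Big\}\,dx .$$

Define $\tau_n>0$ and $\Gamma_n$ by

$$\Psi_d(\tau_n)=\log\log n,\qquad \Gamma_n=\tau_n^2. \tag{1.2}$$

Theorem 3.1 shows that the least price over $\mathcal G_k$ has order $\Gamma_n$ for every sequence $k=k_n\ge2$, and gives the exact constant when $k_n\to\infty$. Its lower bound uses one error law for each $n$, which may be known to the analyst.

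For $k=2,3$, one has $\Gamma_n\asymp\log n$. Spitzner's optimality among tapered tests thus becomes optimality among all tests. For $k\ge4$, the rate of $Q_n^{OPT}$ can be improved. Theorem 3.2 gives the exact constant for $k=2$, which turns out to depend on the level of the test.

The closest work on dependent errors that I know is that of Marteau and Sapatinas (2017), who study detection over a known ellipsoid under fourth-moment conditions. Several tools used below are borrowed.

- The extremal weights and signal profiles are those of Ermakov (1990). Combining tests over a grid, and averaging over separated frequency bands in the lower bound, follow Spokoiny (1996) and Ingster and Suslina (2003).
- Moment bounds for tails under limited independence appear in Schmidt, Siegel, and Srinivasan (1995).
- Benjamini, Gurel-Gurevich, and Peled (2012) use the classical moment problem to study extremal $k$-wise independent bits.
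- The passage from approximate to exact $k$-wise independence, by duality and hypercontractivity, adapts an argument of O'Donnell and Zhao (2018) for the discrete cube.

### *1.1. Organization*

Section 2 bounds the tails of tapered statistics over $\mathcal G_k$ and constructs errors that imitate a signal. Section 3 contains the main theorems and their proofs. Section 4 compares the resulting rates, and Section 5 discusses their scope.

## 2. Limited independence and its asymptotic framework

Statements below hold for sufficiently large $n$, and remainder terms are uniform in the objects concerned. Write $\Lambda=\log\log n$ and $d_0=\min(d,\Lambda)$. A unit vector is called *flat* if its entries lie in $[0,n^{-c_*}]$, where $c_*>0$ is a small fixed constant. The symbols $\mathbb P$, $\mathbb E$ and $\|\cdot\|_p$ refer to fully independent standard normal errors, and $\varphi$ is the standard normal density.

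### *2.1. Tapered statistics*

For nonnegative weights $w$ with Euclidean norm $\|w\|>0$, put

$$T(w)=\frac{\sum_jw_j(n\|Y_j\|^2-\nu)}{\sqrt{2\nu}\,\|w\|}.$$

The variable $n\|Y_j\|^2$ has variance $2\nu+4n\|\theta_j\|^2$. Hence, under every law in $\mathcal G_2$,

$$E[T(w)]=\mu_w:=\frac{n\sum_jw_j\|\theta_j\|^2}{\sqrt{2\nu}\,\|w\|},\qquad V[T(w)]\le1+3\mu_w. \tag{2.1}$$

### *2.2. Moments and tails*

Let $He_r$ be the monic Hermite polynomials for the standard normal law, and set $P_r=He_r/\sqrt{r!}$. The first lemma gives explicit forms of classical facts about these polynomials and the moment problem (see Akhiezer, 1965).

**Lemma 2.1.** *Let $r\ge1$ and $t\ge2\sqrt r$.*

(i) *$P_r$ is positive and increasing on $[2\sqrt r,\infty)$, and*
$$(e\sqrt r)^{-1}\le P_r(t)^2e^{-\Psi_r(t)}\le e\sqrt r .$$

(ii) *There is a law $G_t$ on $[-2t,2t]$, weakly continuous in $t$, whose first $2r+1$ moments are standard normal and for which $G_t(\{t\})\ge e^{-\Psi_r(t)}/(11r^{3/2})$.*

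*Proof.* For $0\le x\le r$, let $\rho_x\le\rho_x^+$ be the roots of $\rho^2-t\rho+x=0$. For $x>0$ put

$$U(x,t)=x\log x-x-2x\log\rho_x+2t\rho_x-\rho_x^2 .$$

This expression is stationary in $\rho$ at $\rho_x$. Thus $\partial_tU=2\rho_x$ and $\partial_xU=\log\{(\rho_x^+)^2/x\}$. Since $U(r,2\sqrt r)=2r$ and $U(0+,t)=0$,

$$\Psi_r(t)=U(r,t)=\int_0^r\log\{(\rho_x^+)^2/x\}\,dx. \tag{2.2}$$

The ratios $R_i=He_i(t)/He_{i-1}(t)$ satisfy $R_1=t$ and $R_{i+1}=t-i/R_i$. By induction, $\rho_i^+\le R_{i+1}\le t$ for $0\le i\le r$. As $\rho_i^+\ge\sqrt r$, it follows that $1=P_0(t)\le\dots\le P_r(t)$. Monotonicity in $t$ follows from $He_r'=rHe_{r-1}$.

Because $\rho_x^+$ decreases in $x$, one has $He_r(t)\ge\exp\int_0^r\log\rho_x^+\,dx$. Together with (2.2) and $r!\le e\sqrt r(r/e)^r$, this proves the lower bound in (i).

On the circle $|z|=\rho_r\le t/2$, the generating function $e^{tz-z^2/2}$ has its greatest modulus at $z=\rho_r$. Cauchy's estimate gives $P_r(t)^2\le r!\,\rho_r^{-2r}e^{2t\rho_r-\rho_r^2}$, which proves the upper bound.

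For (ii), let $J$ be the symmetric tridiagonal matrix indexed by $0,\dots,r$ with $J_{i-1,i}=\sqrt i$, whose diagonal is zero except for $J_{rr}=R_{r+1}$. Its norm is at most $2t$. A closed path from $0$ of length at most $2r$ neither uses $J_{rr}$ nor could pass beyond $r$. The spectral measure of $J$ at coordinate $0$ therefore has the first $2r$ normal moments.

The vector $(P_i(t))_{i\le r}$ is an eigenvector with eigenvalue $t$. So the mass at $t$ is at least $1/\{(r+1)P_r(t)^2\}$. Symmetrize the measure about zero and apply (i). □

Formula (2.2) makes (1.2) explicit. If $2d\ge\Lambda$, then $\Gamma_n=2\Lambda$. Otherwise, let $y\in(0,1)$ solve $1+y-\log y=\Lambda/d$. Substituting $\rho_d=\sqrt{dy}$ gives

$$\Gamma_n=\frac{d(1+y)^2}{y}=(1+y)^2e^{-1-y}\,d\,(\log n)^{1/d}. \tag{2.3}$$

The factor $(1+y)^2e^{-1-y}$ lies between $1/e$ and $4/e^2$. In all cases $2\Lambda\le\Gamma_n\le\log n$. Since $x\Psi_d'(x)\ge\min(x^2,2d)$, integration gives

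$$\begin{aligned}\Psi_d(\lambda\tau_n)&\ge\Lambda+2d_0\log\lambda &&(\lambda\ge1),\\ \Psi_d(\lambda\tau_n)&\le\Lambda-2\min(d,\lambda^2\Lambda)\log(1/\lambda)&&(0<\lambda\le1).\end{aligned} \tag{2.4}$$

**Lemma 2.2.** *Fix $\lambda>1$, and suppose $w/\|w\|$ is flat. When $\theta=0$, every law in $\mathcal G_k$ satisfies*
$$P[T(w)\ge\lambda\tau_n]\le41\sqrt{d_0}\,\lambda^{1-2d_0}/\log n .$$

*Proof.* Set $t=\lambda\tau_n$ and $r=\min(d,\lfloor t^2/4\rfloor)$. Then $1\le r\le\lambda^2d_0$. Since $2r\le k$, the expectation of $P_r(T(w))^2$ is the same as under $\mathbb P$.

Under $\mathbb P$, the cumulant of $T(w)$ of order $l\ge3$ is at most $2^l(l-1)!\,n^{-c_*}$. Expanding moments in cumulants shows that $\mathbb E[P_r(T(w))^2]$ differs from one by at most $(2r)^{O(r)}n^{-c_*}=o(1)$. Markov's inequality and Lemma 2.1 now bound the probability by $2e\sqrt r\,e^{-\Psi_r(t)}$.

Finally, $\Psi_r(t)\ge\Psi_d(t)-2$. This is trivial if $r=d$, and otherwise $\Psi_r(t)\ge2r\ge t^2/2-2$. Apply (2.4). □

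### *2.3. Block alternatives*

Let $h_0(x)=(\|x\|^2-\nu)/\sqrt{2\nu}$ on $\mathbb R^\nu$. Use the quantiles of $h_0$ to divide $\mathbb R^\nu$ into $N=\lceil\log^2n\rceil$ shells of equal normal probability. Let $h$ be the conditional expectation of $h_0$ given the shell, rescaled to have variance one.

The range of $h_0$ over the first $N-1$ shells has length $O(\log N)$, and the last shell contributes $O(N^{-1}\log^2N)$ to $\mathbb Eh_0^2$. Therefore

$$\mathbb Eh=0,\qquad |h|\le\sqrt N,\qquad \|h-h_0\|_2^2=O(N^{-1}\log^2N)=o(1/\log n). \tag{2.5}$$

A *block alternative* is a random $\theta$ supported on a set $B\subset\{1,\dots,p_n\}$, with prescribed lengths $\|\theta_j\|$. The $\nu$ coordinates of each $\theta_j$ have equal magnitudes, and all signs are independent and uniform. Put

$$v_j=\frac{n\|\theta_j\|^2}{\sqrt{2\nu}},\qquad\mu=\|v\|,\qquad a=v/\mu,\qquad S(x)=\sum_{j\in B}a_jh(x_j).$$

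It is required that $a$ be flat and that $\mu^2=O(\log n)$.

**Lemma 2.3.** *Let $X=e+\sqrt n\,\theta$, where $e$ has law $\mathbb P$ and is independent of the block alternative $\theta$.*

(i) *The density of $X$ relative to $\mathbb P$ is within $o(1)$ of $\exp(\mu S-\mu^2/2)$ in $L^1(\mathbb P)$.*

(ii) *$S(X)-S(e)-\mu\to0$ in probability.*

*Proof.* The $X_j$ are independent. By their Hermite expansions, their relative densities are $\ell_j=1+v_jh_0+O(v_j^2)$, with the remainder measured in $L^2$. Put

$$\tilde\ell_j=e^{v_jh}/\mathbb Ee^{v_jh}=1+v_jh+O(Nv_j^2).$$

This lies between $1/2$ and $2$. The Kullback–Leibler divergence of $\prod\ell_j$ from $\prod\tilde\ell_j$ is thus at most

$$2\sum_j\|\ell_j-\tilde\ell_j\|_2^2=O\Big(\mu^2\|h-h_0\|_2^2+N^2\sum_jv_j^4\Big)=o(1).$$

Also $\prod_j\mathbb Ee^{v_jh}=(1+o(1))e^{\mu^2/2}$. Pinsker's inequality gives (i).

If $h$ is replaced by $h_0$, the variable in (ii) has mean zero and variance $O(\sum a_j^2v_j)=o(1)$. Write $\Delta=h-h_0$. Under either $\mathbb P$ or $\prod\tilde\ell_j$, the sum $\sum a_j\Delta(x_j)$ has mean $O(\mu\|\Delta\|_2)$ and variance at most $2\|\Delta\|_2^2$. Both tend to zero by (2.5). With (i), this proves (ii). □

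### *2.4. Errors that imitate a signal*

Take $m=O(\log n)$ block alternatives with disjoint supports $B_1,\dots,B_m$, and let $S=(S_1,\dots,S_m)$ collect their statistics. Fix $0<\sigma<1$. Denote by $g_z$ the density of $N(z,\sigma^2I_m)$ relative to $N(0,I_m)$.

The next lemma turns moment matching for $S$ into exact $k$-wise independence of the errors.

**Lemma 2.4.** *Let $k\le\Lambda+1$. Suppose a random vector $Z$ satisfies $\|Z\|\le\log n$ and has the moments of $N(0,(1-\sigma^2)I_m)$ through order $k$. Then some law in $\mathcal G_k$ has a density relative to $\mathbb P$ that depends only on the coordinates in $\bigcup B_i$ and is everywhere at least*
$$(1-o(1))\,E_Z[g_Z(S)].$$
*Moreover, $\mathbb E[g_z(S)]=1+o(1)$ for every deterministic $z$ with $\|z\|\le\log n$.*

*Proof.* Work on the finite product space of shell labels of the $x_j$, $j\in\bigcup B_i$. Let $\mathcal U$ be the span of functions of at most $k$ labels, and let $\Pi$ be the orthogonal projection onto it. Set $f=E_Z[g_Z(S)]\ge0$. The first task is to show that

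$$\|\Pi f-1\|_2\le n^{-c_*/2}. \tag{2.6}$$

Let $\zeta=Z+\mathrm i\sqrt{1-\sigma^2}\,\xi$, where $\xi\sim N(0,I_m)$ is independent of $Z$. A Gaussian integral gives

$$f=E_\zeta[\exp(\zeta\cdot S-\zeta\cdot\zeta/2)],$$

where the dot product is bilinear. Every monomial in $\zeta$ of degree $1,\dots,k$ has mean zero, because this is so for a circularly symmetric complex normal vector. Write $c_j=\zeta_ia_j$ for $j\in B_i$, and put

$$H_\zeta=\sum_{|J|\le k}\ \prod_{j\in J}c_jh(x_j).$$

Then $E_\zeta[H_\zeta]=1$.

Suppose first that $\|\xi\|\le\log^2n$. Then $\sum|c_j|^2=\|\zeta\|^2\le4\log^4n$ and $\max|c_j|\le n^{-c_*+o(1)}$. Taylor expansion gives

$$e^{c_jh}=b_j(1+c_jh+r_j),\qquad \mathbb Er_j=0,\qquad |r_j|=O(N|c_j|^2),$$

where $b_j=\mathbb Ee^{c_jh}$ and

$$\prod_jb_j=e^{\zeta\cdot\zeta/2}\{1+O(n^{-c_*+o(1)})\}.$$

In the expansion of $\prod_j(1+c_jh+r_j)$, terms indexed by different sets $J$ are orthogonal, and $\Pi$ retains those with $|J|\le k$. Regard $u=(c_jh)_j$ and $u'=(c_jh+r_j)_j$ as vectors in a direct sum of $L^2$ spaces. Dropping the $r_j$ changes the sum over $|J|=l$, in norm, by at most

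$$\|u^{\otimes l}-u'^{\otimes l}\|\le l\,\|u-u'\|\max(\|u\|,\|u'\|)^{l-1}.$$

Here $\|u-u'\|\le n^{-c_*+o(1)}$, while $(\log n)^{O(k)}=n^{o(1)}$. Hence

$$\|\Pi\exp(\zeta\cdot S-\zeta\cdot\zeta/2)-H_\zeta\|_2\le n^{-c_*+o(1)}.$$

For the remaining $\xi$, use $\|H_\zeta\|_2\le(1+\|\zeta\|)^k$ and

$$\|\exp(\zeta\cdot S-\zeta\cdot\zeta/2)\|_2\le2\exp\{\|Z\|^2/2+(1-\sigma^2)\|\xi\|^2/2\}.$$

The latter follows from the formula for $\prod b_j$ at the real vector $2Z$. Its integral over $\|\xi\|>\log^2n$ is at most

$$2e^{(\log n)^2/2}\sigma^{-m}P[\|\xi\|>\sigma\log^2n].$$

This is smaller than every negative power of $n$, and so is the corresponding integral of $(1+\|\zeta\|)^k$. Thus (2.6) holds. Taking $k=0$ and $Z=z$ proves the last assertion of the lemma.

It remains to remove the error in (2.6). On a product of uniform measures on $N$ points, hypercontractivity gives $\|u\|_4\le(\sqrt3N^{1/4})^k\|u\|_2$ for $u\in\mathcal U$ (O'Donnell, 2014, ch. 10). Hölder's inequality then gives $\|u\|_2\le(3\sqrt N)^k\|u\|_1$. Consequently

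$$|\mathbb E[(f-1)u]|\le\epsilon_n\|u\|_1\quad(u\in\mathcal U),\qquad\epsilon_n=(3\sqrt N)^kn^{-c_*/2}\to0 .$$

By the Hahn–Banach theorem, there is a function $b$ of the labels with $|b|\le\epsilon_n$ and $\mathbb E[bu]=\mathbb E[(f-1)u]$ on $\mathcal U$. Put

$$f^*=\frac{f-b+\epsilon_n}{1+\epsilon_n}.$$

Then $f^*\ge f/(1+\epsilon_n)$, and $\mathbb E[f^*u]=\mathbb E[u]$ on $\mathcal U$. So $f^*$ is a probability density under which any $k$ labels are independent and uniform. The conditional law of the errors given the labels is that of $\mathbb P$. Hence the law defined by $f^*$ lies in $\mathcal G_k$. □

## 3. Rates of testing among all tests

Fix $M>0$, $0<\alpha<1$ and $1/2<s_*<s^*$. Infima over $s$ refer to $[s_*,s^*]$. As in Spitzner (2008), assume $(n^2/\log n)^{1/3}=O(p_n)$. The alternatives are

$$H_1(\delta;s,M)=\Big\{\theta:\ \sum_{j\ge1}j^{2s}\|\theta_j\|^2\le M^2,\ \ \sum_{j\ge1}\|\theta_j\|^2\ge\delta^2\Big\}.$$

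A test is any sequence of measurable functions $\phi_n$ of the data with values in $[0,1]$. It has *level $\alpha$* over a class $\mathcal F$ of error laws if $\limsup_n\sup_{F\in\mathcal F}E_{0,F}[\phi_n]\le\alpha$. It has *rate $\delta_n$ at $s$* if its least power over $\mathcal F$ and $H_1(\delta_n/\delta_n^*;s,M)$ tends to one for every $\delta_n^*\to0$.

To keep track of constants, define

$$\delta_n(s,\gamma)=\Big(\frac{2\nu M^{1/s}\gamma}{n^2}\Big)^{s/\tilde s},\qquad q_n(s,\gamma)=\Big(\frac{M}{\delta_n(s,\gamma)}\Big)^{1/s}=\Big(\frac{n^2M^4}{2\nu\gamma}\Big)^{1/\tilde s}.$$

In abbreviated form, $\gamma=n^2\delta^4/(2\nu q)$. The least power at price $\gamma$ is

$$\beta_n(s,\gamma;\mathcal F)=\inf\{E_{\theta,F}[\phi_n]:F\in\mathcal F,\ \theta\in H_1(\delta_n(s,\gamma);s,M)\}.$$

All prices below satisfy $1\le\gamma=O(\log n)$, so $\log q/\log n\to2/\tilde s$ uniformly in $s$. Fix exponents

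$$0<u_-<\frac2{4s^*+1}<\frac2{4s_*+1}<u_+<\frac23 .$$

Every weight sequence and block constructed below is then supported in $\{1,\dots,p_n\}$.

Ermakov's profile and constant are

$$\chi_s(x)=1+\frac{1-x^{2s}}{4s},\qquad A(s)=\frac{2(2s+1)}{(4s+1)^{1+1/(2s)}}.$$

The function $\chi_s(x)$ is nonincreasing in both $s$ and $x$. It is at most $3/2$, and it is negative for $x\ge e^2$. Direct integration over $(0,\infty)$ gives

$$\int(\chi_s)_+=\int x^{2s}(\chi_s)_+=\int(\chi_s)_+^2=1/A(s). \tag{3.1}$$

Since $M^2q^{-2s}=\delta^2$, every $\theta\in H_1(\delta;s,M)$ satisfies

$$\sum_j\chi_s(j/q)\|\theta_j\|^2\ge\delta^2. \tag{3.2}$$

The main result follows. In it, $\hat\delta_n(s)=(\Gamma_n/n^2)^{s/\tilde s}$.

**Theorem 3.1.** *Let $k=k_n\ge2$ be any sequence of integers.*

(i) *There are a constant $C$ and a test of level $\alpha$ over $\mathcal G_k$, not depending on $M$, such that*
$$\inf_s\beta_n(s,C\Gamma_n/A(s);\mathcal G_k)\to1 .$$
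*In particular, this test has rate $\hat\delta_n(s)$ at every $s$.*

(ii) *For each $0<\varepsilon<1-\alpha$ there are a constant $c>0$ and laws $F_n\in\mathcal G_k$ such that every test of level $\alpha$ under $F_n$ satisfies*
$$\limsup_n\inf_s\beta_n(s,c\Gamma_n/A(s);\{F_n\})\le\alpha+\varepsilon .$$
*For every such test there is also a fixed $s\in(s_*,s^*)$ at which, under $F_n$, it has no rate $o(\hat\delta_n(s))$.*

(iii) *If $k_n\to\infty$, then (i) holds for every $C>1$ and (ii) holds for every $0<c<1$.*

*Proof.* **Attainability.** Fix $0<\epsilon<1$ and $\lambda>1$. Choose $\eta>0$ so that $e^{-\eta}A(s')\ge(1-\epsilon)A(s)$ whenever $|s-s'|\le\eta$. Consider the weights

$$w_j=\chi_{s'}(j/b)_+,\qquad s'\in(s_*+\eta\mathbb Z)\cap[s_*,s^*],\qquad b\in e^{\eta\mathbb Z}\cap[n^{u_-},n^{u_+}].$$

There are at most $C_0\log n$ of them, where $C_0$ does not depend on $\lambda$. Each is flat after normalization. Reject if any of them has $T(w)\ge\lambda\tau_n$. By Lemma 2.2, the size over $\mathcal G_k$ is at most

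$$41C_0\sqrt{d_0}\,\lambda^{1-2d_0}. \tag{3.3}$$

Given $s$ and $\gamma=C\Gamma_n/A(s)$, select grid points $s'\in[s-\eta,s]$ and $b\in[q,e^\eta q]$. Then $w_j\ge\chi_s(j/q)$, and (3.1) gives $\|w\|^2\le b/A(s')$. By (3.2),

$$\mu_w^2\ge e^{-\eta}A(s')\gamma\ge(1-\epsilon)C\tau_n^2 .$$

If $(1-\epsilon)C>\lambda^2$, then (2.1) and Chebyshev's inequality bound the probability of acceptance by $O(1/\tau_n)$, uniformly over the alternative.

For (i), take $\epsilon=1/2$, and take $\lambda$ so large that (3.3) is at most $\alpha$ for all $d_0\ge1$. If $k_n\to\infty$, then (3.3) tends to zero for every $\lambda>1$ and every $\epsilon$, so any $C>1$ can be used.

**Choice of alternatives.** Fix $\eta>0$, and suppose $c$ is such that

$$\lambda:=\{(1+2\eta)^3c\}^{1/4}<1 .$$

For a small $x_0>0$ depending on $\eta$, put

$$\psi_s(x)=(1+\eta)(1+2\eta)A(s)\,\chi_s((1+2\eta)x)_+\,1\{x\ge x_0\}.$$

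By (3.1), the inequalities

$$\int\psi_s>1,\qquad\int x^{2s}\psi_s<1,\qquad\int\psi_s^2<(1+2\eta)^3A(s)$$

hold with margins that are uniform in $s$.

Let $m=\lceil c_0\log n\rceil$ and $s_i=s_*+i(s^*-s_*)/m$. Let $\delta_i$ and $q_i$ correspond to $s_i$ and the price $\gamma_i=c\Gamma_n/A(s_i)$. For $i=1,\dots,m$, define a block alternative by

$$\|\theta_j\|^2=\delta_i^2q_i^{-1}\psi_{s_i}(j/q_i).$$

Convergence of Riemann sums shows that it lies in $H_1(\delta_i;s_i,M)$, that its vector $a$ is flat, and that $\mu_i\le\lambda^2\tau_n$.

Its support is contained in $[x_0q_i,e^2q_i]$. Consecutive values of $\log q_i$ differ by at least a fixed multiple of $1/c_0$. The supports are therefore disjoint for a small $c_0>0$ that does not depend on $c$.

**Choice of errors.** Fix $D\ge1$ with $4/D^2\le\varepsilon/3$, and set

$$\mathcal L_i=\exp(\mu_iS_i-\mu_i^2/2)\,1\{|S_i-\mu_i|\le D\}.$$

Choose $\sigma>0$ with $\sqrt{1-\sigma^2}>\lambda$. For large $n$, one then has $(\mu_i+D)/\sqrt{1-\sigma^2}\le\lambda\tau_n$.

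The claim is that each block carries a $k$-wise independent standard normal law whose relative density $f_i'$ satisfies

$$\mathcal L_i\le Kf_i',\qquad\log K=\Psi_d(\lambda\tau_n)+C_1\sqrt{d_0}, \tag{3.4}$$

where $C_1$ depends only on $D$. In proving it, note that $2\sqrt d<\tau_n$ implies $2d<\Lambda$, and hence $d=d_0$ and $k\le\Lambda+1$.

Suppose $\mu_i-D\le2\sqrt d$. Take $f_i'=1$ and put $t=\mu_i+D$, so that $\mathcal L_i\le e^{t^2/2}$. If $t\le2\sqrt d$, then $t^2/2=\Psi_d(t)$. Otherwise $d=d_0$ and

$$t^2/2-\Psi_d(t)\le2D(2\sqrt d+2D).$$

Either way, (3.4) holds.

Suppose instead that $\mu_i-D>2\sqrt d$. Draw $t$ so that $\sqrt{1-\sigma^2}\,t$ is uniform on $[\mu_i-D,\mu_i+D]$. Given $t$, draw $Z/\sqrt{1-\sigma^2}$ from the law $G_t$ of Lemma 2.1, with $r=d$. This $Z$ meets the conditions of Lemma 2.4 for a single block.

The law of $Z$ dominates $\omega$ times the uniform law on $[\mu_i-D,\mu_i+D]$, where $\omega=e^{-\Psi_d(\lambda\tau_n)}/(11d^{3/2})$. On that interval, its convolution with $N(0,\sigma^2)$ therefore has density at least $\omega/(6D)$. Since $\varphi\le1/2$ and $e^{\mu x-\mu^2/2}=\varphi(x-\mu)/\varphi(x)$, it follows that

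$$E_Z[g_Z(S_i)]\ge\frac{\omega}{3D}\,\mathcal L_i .$$

Lemma 2.4 now gives (3.4).

Put $f_i=1-\varepsilon/3+(\varepsilon/3)f_i'$, and let $F_n$ have density $\prod_if_i$ relative to $\mathbb P$. The blocks are independent and each is $k$-wise independent, so $F_n\in\mathcal G_k$.

**The bound on power.** Regard $\phi_n$ as a function of $X=\sqrt n\,Y$, and let $W_i=\mathcal L_i/f_i$.

Under the $i$th alternative, replacing the errors in block $i$ by independent normal errors changes the power by at most $\varepsilon/3$. After this replacement, Lemma 2.3(ii) and Chebyshev's inequality give

$$P[|S_i(X)-\mu_i|>D]\le4/D^2+o(1).$$

Lemma 2.3(i) then yields

$$\beta_n(s_i,\gamma_i;\{F_n\})\le E_{0,F_n}[\phi_nW_i]+2\varepsilon/3+o(1).$$

Under the null hypothesis the $W_i$ are independent. They lie in $[0,3K/\varepsilon]$ and have means at most $1+o(1)$. Their average thus has variance at most $4K/(\varepsilon m)$, and

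$$\frac1m\sum_{i=1}^m\beta_n(s_i,\gamma_i;\{F_n\})\le\alpha+\frac{2\varepsilon}3+\sqrt{\frac{4K}{\varepsilon m}}+o(1). \tag{3.5}$$

By (2.4) and (3.4),

$$\log(m/K)\ge\log c_0+2\min(d,\lambda^2\Lambda)\log(1/\lambda)-C_1\sqrt{d_0}. \tag{3.6}$$

If $k_n\to\infty$, this tends to infinity for every $\lambda<1$, since the minimum is at least $\lambda^2d_0$. Any $c<1$ can then be used, with $\eta$ small.

For an arbitrary sequence $k_n$, fix $\eta=1$. Along the $n$ for which $d>\lambda^2\Lambda$, (3.6) again tends to infinity. For the other $n$, it is at least $\log c_0+d\{2\log(1/\lambda)-C_1\}$, which is as large as desired when $c$ is small. In both settings the upper limit in (3.5) is at most $\alpha+\varepsilon$.

**A fixed value of $s$.** The derivative of $\log\delta_n(s,\gamma)$ in $s$ is $O(\log n)$, and $s_i-s_{i-1}=O(1/\log n)$. Hence there is $c'>0$ such that

$$H_1(\delta_i;s_i,M)\subset H_1(\delta_n(s,c'\Gamma_n);s,M)\qquad(s_{i-1}<s\le s_i).$$

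Thus $\beta_n(s,c'\Gamma_n;\{F_n\})$ is bounded above by a step function whose average over $s$ is the left side of (3.5). By bounded convergence, there is an $s\in(s_*,s^*)$ at which it does not tend to one. If $\delta_n=o(\hat\delta_n(s))$, the choice $\delta_n^*=\delta_n/\delta_n(s,c'\Gamma_n)$ shows that $\delta_n$ is not a rate there. □

To apply the theorem to Spitzner's statistic, consider for $b<b'\le p_n$ the weights

$$w_j=\max(j,b)^{-1/2}\,1\{j\le b'\}. \tag{3.7}$$

Suppose $e^2b\le q\le e^{-2}b'$. Then $w_j\ge q^{-1/2}\chi_s(j/q)$ for every $j$. For $b\le j\le b'$, this is the tangent inequality for $y^{-1/(4s)}$ at $y=1$. For the other $j$, it follows from the bounds on $\chi_s$ noted above. Since $\|w\|^2\le1+\log(b'/b)$, inequality (3.2) gives

$$\mu_w^2\ge\frac{\gamma}{1+\log(b'/b)}. \tag{3.8}$$

**Corollary 3.1.1.** *Suppose also that $\log p_n\asymp\log n$, and fix $k\ge2$. A test based on $Q_n^{OPT}$ attains the optimal adaptive rate among all tests over $\mathcal G_k$ if and only if $k\le3$.*

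*Proof.* The weights of $Q_n^{OPT}$ are (3.7) with $b=1$ and $b'=p_n$. By (2.1), rejection when $T(w)\ge\alpha^{-1/2}$ has level $\alpha$ over $\mathcal G_2$. By (2.1) and (3.8), its least power tends to one at any price with $\gamma/\log n\to\infty$. For $k=2,3$, one has $\Gamma_n\asymp\log n$, so Theorem 3.1 gives optimality.

For $k\ge4$, put $\gamma=\sqrt{\Gamma_n\log n}$. Then $\gamma/\Gamma_n\to\infty$ and $\gamma=o(\log n)$. Take independent normal errors, and place the whole signal at $j=\lfloor q\rfloor$. The signal changes $T(w)$ by a variable whose mean and variance are $O(\sqrt{\gamma/\log n})=o(1)$. The null distribution of $T(w)$ is asymptotically normal. So for any cutoff of level $\alpha$, the power is at most $\alpha+o(1)$. □

For $\nu>1$, the lower bound on rates persists if the $\nu$ coordinate sequences are required to be mutually independent. Use the construction for $\nu=1$ in the first coordinate, and independent normal errors without signal in the others.

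In the pairwise independent case, the constant can also be determined. Put

$$L_n=\Big(\frac2{4s_*+1}-\frac2{4s^*+1}\Big)\log n .$$

**Theorem 3.2.** *If $\kappa>1$, some test of level $\alpha$ over $\mathcal G_2$ satisfies*
$$\inf_s\beta_n(s,\kappa L_n/\alpha;\mathcal G_2)\to1 .$$
*If $0<\kappa<1$, no test of level $\alpha$ over $\mathcal G_2$ does so.*

*Proof.* Write $\gamma=\kappa L_n/\alpha$, and first let $\kappa>1$. Choose $u_-$ and $u_+$ so that $(u_+-u_-)\log n<\kappa L_n$. Divide $[u_-\log n,u_+\log n]$ into $m=\lfloor\sqrt{\log n}\rfloor$ equal intervals. To an interval $[x,x']$, attach the weights (3.7) with $b=e^{x-2}$ and $b'=e^{x'+2}$.

Reject if any of these statistics is at least $\sqrt{m/\alpha}$. Chebyshev's inequality bounds the size by $\alpha$. For the interval containing $\log q$, (3.8) gives $\mu_w^2\ge\kappa'm/\alpha$ with a fixed $\kappa'>1$. By (2.1), the power tends to one uniformly.

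Now let $\kappa<1$, and fix a small $\eta>0$. Choose $s_0,\dots,s_m\in[s_*,s^*]$ such that

$$q_i=q_n(s_i,\gamma)=e^{i\eta}q_n(s^*,\gamma),\qquad m\sim L_n/\eta .$$

Let the $i$th block alternative spread the squared norm $\delta_n(s_i,\gamma)^2$ evenly over $q_{i-1}<j\le q_i$. It belongs to $H_1(\delta_n(s_i,\gamma);s_i,M)$. Uniformly in $i$,

$$\frac{\mu_i^2}{m}\to\frac{\kappa\eta}{\alpha(1-e^{-\eta})}<\frac1\alpha .$$

Choose $\alpha'\in(\alpha,1)$ and $\sigma\in(0,1)$ so that $\alpha'\mu_i^2/m\le1-\sigma^2$ for all $i$ and large $n$.

Let $V_i\in\mathbb R^m$ have $\mu_i$ in position $i$ and zeros elsewhere. Let $V$ be uniform on these vectors, with mean $\bar V$. Both $\alpha'\operatorname{Cov}(V)$ and $\alpha'\bar V\bar V^T$ are bounded above by

$$\alpha'E[VV^T]\preceq(1-\sigma^2)I_m .$$

Define $Z_0$ to equal $V-\bar V$ with probability $\alpha'$. Define $Z_1$ to equal each of $\bar V$ and $-\bar V$ with probability $\alpha'/2$. With the remaining probability, let each be a linear image of $m$ independent signs, chosen to make its total covariance $(1-\sigma^2)I_m$. Both vectors are centered and have norm $O(\sqrt{\log n})$. Lemma 2.4 supplies $F^0,F^1\in\mathcal G_2$ with

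$$\frac{dF^0}{d\mathbb P}\ge\frac{\alpha'-o(1)}m\sum_ig_{V_i-\bar V}(S),\qquad\frac{dF^1}{d\mathbb P}\ge\frac{\alpha'}3\,g_{-\bar V}(S). \tag{3.9}$$

Suppose the least power of $\phi_n$ tends to one. Let $X=e+\sqrt n\,\theta$, with $e\sim\mathbb P$ and $\theta$ the $i$th block alternative. The second inequality of (3.9) implies, uniformly in $i$,

$$E[\{1-\phi_n(X)\}\,g_{-\bar V}(S(e))]\to0 .$$

The function $g_{-\bar V}(S)$ is a product over blocks. The factors other than the $i$th are unaffected by the signal and are independent of block $i$. Their product has mean $1+o(1)$, by Lemma 2.4. The $i$th factor is uniformly bounded and Lipschitz in $S_i$, because $\sigma<1$ and $\mu_i/m\to0$.

Lemma 2.3 therefore allows $S_i(e)$ to be replaced by $S_i(X)-\mu_i$, and then the density of $X$ by $e^{\mu_iS_i-\mu_i^2/2}$. In one dimension,

$$g_z(t-\mu)e^{\mu t-\mu^2/2}=g_{z+\mu}(t).$$

Hence $\mathbb E[(1-\phi_n)g_{V_i-\bar V}(S)]\to0$ uniformly in $i$. Also $\mathbb E[g_{V_i-\bar V}(S)]\to1$, by Lemma 2.4. The first inequality of (3.9) now gives $E_{0,F^0}[\phi_n]\ge\alpha'-o(1)$, so the test does not have level $\alpha$. □

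## 4. Comparisons among high-dimensional tests

### *4.1. Tapering, truncation and thresholding*

Table 1 collects the prices obtained from the two theorems and (2.3).

TABLE 1. *The least price $\gamma$ of adaptation among all tests over $\mathcal G_k$.*

| Independence | Price | Precision |
|---|---|---|
| $k=2$ | $L_n/\alpha$ | exact constant |
| $k\ge3$ fixed | $(\log n)^{1/d}$ | order |
| $k\to\infty$, $k=o(\log\log n)$ | $d(\log n)^{1/d}/\{eA(s)\}$ | exact constant |
| $k\to\infty$, $2d<\log\log n$ | $d(1+y)^2/\{yA(s)\}$ | exact constant |
| $k\ge(1-o(1))\log\log n$ | $2\log\log n/A(s)$ | exact constant |

The last entry is the first-order boundary of Ingster and Suslina (2003) for independent errors. When $2d<\Lambda$,

$$\frac{\Gamma_n}{2\Lambda}=\frac{(1+y)^2}{2y(1+y-\log y)}.$$

This ratio exceeds one for $y<1$, because $\Psi_d(t)<t^2/2$ beyond $2\sqrt d$, and it diverges as $y\to0$. It therefore tends to one exactly when $2d/\Lambda\to1$. Hence the boundary for independent errors is attainable over $\mathcal G_k$ if and only if $\liminf k_n/\log\log n\ge1$. Spokoiny's rate is attainable if and only if this lower limit is positive.

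Theorem 3.1(ii) covers the adaptive Neyman test and all thresholding tests, however they are calibrated. Under its least favorable errors for $k=2,3$, none of them improves on the adaptive rate of $Q_n^{OPT}$.

### *4.2. Errors that are not normal*

For fixed $d$, normality is not needed to attain the rate. Suppose the $e_j$ are $2d$-wise independent, with mean zero, identity covariance and uniformly bounded moments of order $4d$.

Under the null hypothesis, $E[T(w)^{2d}]$ equals its value under full independence. It is bounded by the Marcinkiewicz–Zygmund inequality. The test of Theorem 3.1(i) thus has size

$$O\{\log n/(\lambda\tau_n)^{2d}\}=O(\lambda^{-2d}).$$

The mean in (2.1) is unchanged and the variance is $O(1+\mu_w)$, so the proof of power still applies. The price $(\log n)^{1/d}$ is therefore attained over this class. It is optimal whenever the moment bound is large enough for the class to contain $\mathcal G_{2d}$.

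## 5. Concluding discussion

When $s$ is known, (2.1) and (3.2) show that pairwise independence is enough for Ingster's rate. Dependence matters only when the test must search over about $\log n$ frequency bands. Errors in $\mathcal G_k$ can imitate a signal of standardized size $t$ in one band with probability roughly $e^{-\Psi_d(t)}$. Equation (1.2) identifies the size at which such imitations cease to occur across the bands.

Two limitations should be noted. For fixed $k\ge3$, only the order of the price has been determined. Also, the least favorable errors are constructed in the discrete model (1.1), where Spitzner's main theorem is stated. They are not claimed to arise from replicated linear processes, and an analyst who can rely on such additional structure may be able to do better.
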